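# ROC convex hull and nonparametric maximum likelihood estimation with censored scores

Claude

*Autonomous unpublished manuscript*

**Abstract** For completely observed scores, the ROC convex hull (ROCCH) is both the unconditional and the conditional nonparametric maximum likelihood estimator (NPMLE) of a convex ROC curve. Under censoring, the hull of the Kaplan–Meier ROC curve is in general neither. We show that both identities are restored by taking the least convex majorant of the life table and applying the product-limit formula afterwards. The unconditional result allows right censoring in both classes. It also allows left truncation of the positive class, provided that the pooled risk set does not die out early. The estimator is obtained by a sequence of scalar searches. The conditional result, with fixed false positive rates and grouped positive scores, allows censoring and truncation at the group boundaries and gives a min–max formula. Under right censoring alone, neither estimator exceeds the Kaplan–Meier hull, and we determine exactly when the conditional one equals it.

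**Keywords** ROC convex hull · NPMLE · Likelihood ratio order · Censoring · Truncation · Kaplan–Meier estimator

## 1 Introduction

A scoring classifier declares an instance positive when its score exceeds a threshold. Let $P_0$ and $P_1$ be the score distributions of the negative and the positive class, with survival functions $S_i(x)=P_i((x,\infty))$. At threshold $x$, the false positive rate (FPR) is $S_0(x)$ and the true positive rate (TPR) is $S_1(x)$. The receiver operating characteristic (ROC) curve traces these pairs, with jumps bridged by line segments. As is customary in machine learning, we call the curve *convex* when the region below it is convex. This is equivalent to the likelihood ratio order

$$
P_1(A)P_0(B)\le P_0(A)P_1(B)\quad\text{for all Borel sets with } A<B \tag{1}
$$

(Mösching and Dümbgen 2021, Proposition 2.1 and Corollary 2.8).

For complete data, maximum likelihood estimation under (1) is well understood. Dykstra et al. (1995) and Lloyd (2002) reduce it to isotonic regression. Lim and Won (2012) identify the resulting curve with the ROC convex hull (ROCCH) of Provost and Fawcett (2001). Their main theorem states that the ROCCH is also the *conditional* NPMLE, in which the FPRs are held at their empirical values. Tcheuko and Samuelson (2013) prove the unconditional identity directly, and Westling et al. (2023) treat discrete, continuous and mixed distributions.

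Scores are often incomplete, for example when they are durations or when an instrument has a limited range. Here the closest results concern one sample or weaker orders. Huang and Zhang (1994) give an analytic solution for the NPMLE of a decreasing density under right censoring. Huang and Wellner (1995) show that it is asymptotically equivalent to the slope of the concave majorant of the Kaplan–Meier (1958) estimator. Dykstra (1982) expresses the NPMLE of two stochastically ordered distributions as Kaplan–Meier estimators with modified risk sets, an idea that we also use. Dykstra et al. (1991) treat the hazard rate order. We know of no earlier solution of the censored two-sample problem under (1).

In this paper, we extend both identities of Lim and Won by defining the least convex majorant of a life table. We show that it yields the unconditional NPMLE when both classes are right censored and, under a mild condition on the risk sets, the positive class is also left truncated (Sect. 2). We then solve the conditional problem for an arbitrary life table of the positive class (Sect. 3). Finally, we compare both estimators with the ordinary hull, and recover the theorem of Lim and Won as the case of complete data (Sect. 4). All results are exact for finite samples.

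## 2 Nonparametric maximum likelihood estimation from censored scores

### 2.1 Likelihood

Each subject is followed on a score interval $(e,x]$, where $e=-\infty$ if there is no truncation. Censoring and truncation are noninformative. A subject of class $i$ contributes $P_i(\{x\})/S_i(e)$ if its score is observed to equal $x$, and $S_i(x)/S_i(e)$ if its score is only known to exceed $x$. The likelihood $\mathcal L(P)$ of $P=(P_0,P_1)$ is the product of these contributions, taken to be zero if a denominator vanishes. Left censoring is covered by reversing the score axis and exchanging the class names.

Let $x_1<\dots<x_m$, $m\ge1$, be the distinct uncensored scores, and let $x_{m+1}$ exceed all recorded values. A subject is *at risk* at $x_j$ if $e<x_j\le x$. In class $i$, let $n_{ij}$ subjects be at risk at $x_j$, of which $d_{ij}$ have the uncensored score $x_j$. With $n_{i,m+1}=0$, put

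$$
s_{ij}=n_{ij}-d_{ij},\qquad c_{ij}=s_{ij}-n_{i,j+1},\qquad N_j=n_{0j}+n_{1j},\qquad T_j=d_{0j}+d_{1j}>0 .
$$

These counts form the *life table*. Throughout this section we make the following assumption.

**(A)** The negative class is not truncated, every subject is at risk at some $x_j$, and $T_j<N_j$ for $j<m$.

The first condition gives $c_{0j}\ge0$. Without truncation, the second only discards subjects censored below $x_1$, and the third is automatic.

An array of hazards $h_{ij}\in[0,1]$ defines a pair of distributions on $\{x_1,\dots,x_{m+1}\}$ with ROC points

$$
u_j=\prod_{k\le j}(1-h_{0k}),\qquad v_j=\prod_{k\le j}(1-h_{1k}).
$$

Its hazard ratios and odds ratios, where defined, are

$$
\gamma_j=\frac{h_{1j}}{h_{0j}},\qquad \omega_j=\frac{\gamma_j(1-h_{0j})}{1-\gamma_jh_{0j}}, \tag{2}
$$

and we set $\gamma_{m+1}=1$. For $\gamma_j\in[0,1]$ and $h_{0j}<1$, the ratio $\omega_j$ is strictly increasing in $\gamma_j$ and nonincreasing in $h_{0j}$.

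Suppose that $h_{0j}>0$ and $\gamma_j\le1$ whenever $u_{j-1}>0$. If $u_j>0$, the two segments meeting at $(u_j,v_j)$ have slopes $\omega_jv_j/u_j$ and $\gamma_{j+1}v_j/u_j$. Once $u_j=0$, the curve is vertical. Such a pair therefore satisfies (1) if and only if

$$
\omega_j\le\gamma_{j+1}\quad\text{for all } j\le m \text{ with } u_j>0. \tag{3}
$$

### 2.2 Majorants of the life table

With complete data, an ROC curve is raised by exchanging the labels of low-scoring positives and high-scoring negatives. The same operation can be applied, in fractional amounts, to a life table. For $\lambda\in[0,\infty)^m$, let $\nu_0=0$ and $\nu_j=\min(\lambda_j,n_{0,j+1})$, and define

$$
\begin{aligned}
n^\lambda_{0j}&=n_{0j}-\nu_{j-1}, & s^\lambda_{0j}&=s_{0j}-\lambda_j,\\
n^\lambda_{1j}&=n_{1j}+\nu_{j-1}, & s^\lambda_{1j}&=s_{1j}+\lambda_j,
\end{aligned}
\qquad d^\lambda_{ij}=n^\lambda_{ij}-s^\lambda_{ij}. \tag{4}
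$$

Thus $\lambda_j$ positive labels are moved upwards across $x_j$, and $\nu_j$ of them go to subjects still at risk at $x_{j+1}$. The totals $N_j$ and $T_j$ do not change.

We call $\lambda$ a *majorant* of the life table if all entries of (4) are nonnegative. A *product-limit pair* of $\lambda$ is a pair on $\{x_1,\dots,x_{m+1}\}$ whose hazards satisfy $d^\lambda_{ij}=n^\lambda_{ij}h_{ij}$. These hazards are exactly the maximizers of

$$
L_\lambda(h)=\prod_{i,j}h_{ij}^{d^\lambda_{ij}}(1-h_{ij})^{s^\lambda_{ij}},\qquad 0^0=1 .
$$

A majorant is *convex* if one of its product-limit pairs satisfies (1). Comparing exponents gives

$$
L_\lambda(h)=L_0(h)\prod_{j:\lambda_j>0}\gamma_{j+1}^{\nu_j}\,\omega_j^{-\lambda_j}, \tag{5}
$$

where factors with exponent zero are omitted. This holds provided that, in both classes, $0<h_{ij}<1$ when $\lambda_j>0$ and $h_{i,j+1}>0$ when $\nu_j>0$.

We construct a convex majorant one edge at a time, in the manner of gift wrapping (Jarvis 1973). A *trial* from index $a$ with value $\gamma\in[0,1]$ starts from $w_a=n_{0a}$ and $\gamma_a=\gamma$. For $j=a,\dots,m$ it computes

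$$
\begin{gathered}
\Delta_j=w_j+\gamma_j(N_j-w_j),\qquad h_{0j}=T_j/\Delta_j,\qquad h_{1j}=\gamma_jh_{0j},\\
B_j=w_j(1-h_{0j}),\qquad \lambda_j=s_{0j}-B_j,\qquad w_{j+1}=(B_j-c_{0j})^+,
\end{gathered} \tag{6}
$$

and, if $j<m$, continues with $\gamma_{j+1}=\omega_j$. The last rule keeps the ROC curve straight. The trial is *abandoned* before step $j$ if $\Delta_j<T_j$. It *cuts the data* at $j$, and stops, if $\lambda_j<0$. An abandoned trial does not cut.

While a trial runs, $0\le w_j\le n_{0j}$ and $0\le\gamma_j\le1$. Also $h_{1j}\le T_j/N_j$, because $\Delta_j\ge\gamma_jN_j$. By (A), every step is therefore well defined and continuous on $\{\Delta_j\ge T_j\}$.

**Lemma 1** *For each $a$ there is $\gamma^{(a)}\in[0,1]$ such that a trial from $a$ cuts the data if and only if $\gamma>\gamma^{(a)}$. If $\gamma^{(a)}=1$, the trial with this value runs through $m$ with $h_{0j}=h_{1j}=T_j/N_j$. If $\gamma^{(a)}<1$, the trial with this value reaches an index $b$ with $\lambda_b=0$. For the first such $b$, we have $B_j\ge c_{0j}$ for $a\le j<b$. Moreover, $n_{0b}>0$, and $s_{1k}>0$ for some $k\ge b$.*

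*Proof* The quantities $\Delta_j$, $B_j$, $w_{j+1}$ and $\omega_j$ are nondecreasing in $(w_j,\gamma_j)$. So if one trial cuts, every trial with a larger value cuts no later. The trial with $\gamma=0$ does not cut, since $B_j=w_j-T_j\le s_{0j}$ while it runs.

Suppose that a trial cuts at $k$. Then $B_k>0$. Working backwards through (6), we get $w_j>0$ and $\Delta_j>T_j$ for $a\le j\le k$, and $B_j>c_{0j}$ for $a\le j<k$. By continuity, nearby trials also cut. This proves the first assertion. The second follows directly from (6).

If $\gamma^{(a)}<1$, choose values decreasing to $\gamma^{(a)}$ whose trials all cut at the same $k$. In the limit, $\Delta_j\ge T_j$ for $j\le k$, $B_j\ge c_{0j}$ for $j<k$, and $\lambda_k\le0$. The limiting trial does not cut, so $\lambda_k=0$ and $b\le k$. Finally, a trial that cuts at $k$ has $n_{0b}\ge n_{0k}\ge w_k>0$ and $s_{0k}<B_k\le N_k-T_k=s_{0k}+s_{1k}$. □

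> **Algorithm 1: Least convex majorant of a life table**
>
> **input:** a life table satisfying (A)
>
> **output:** hazards $\tilde h$ and a vector $\tilde\lambda$
>
> 1. Set $a\leftarrow1$.
> 2. Find $\gamma^{(a)}$ and run the trial from $a$ with this value.
> 3. If $\gamma^{(a)}=1$, set $b\leftarrow m$. Otherwise let $b\ge a$ be the first index with $\lambda_b=0$.
> 4. Keep the hazards and the $\lambda_j$ of this trial on the *block* $a\le j\le b$.
> 5. If $b<m$, set $a\leftarrow b+1$ and return to line 2.

The algorithm makes at most $m$ scalar searches. By Lemma 1, each threshold can be located to any precision by bisection, at $O(m)$ operations per trial.

### 2.3 NPMLE yields the least convex majorant

Let $\tilde P$ be the pair with hazards $\tilde h$. The following theorem shows that it is characterized both by minimality and by likelihood.

**Theorem 1** *Assume (A).*

1. *$\tilde\lambda$ is a majorant, and $\tilde P$ is a product-limit pair of $\tilde\lambda$ satisfying (1). Every convex majorant $\lambda$ satisfies $\lambda_j\ge\tilde\lambda_j$ for all $j$.*
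2. *$\tilde P$ maximizes $\mathcal L$ over all pairs of distributions on the real line that satisfy (1).*
3. *Every maximizer has hazard $\tilde h_{ij}$ at $x_j$ in class $i$ whenever $n_{ij}>0$. Within the interval $(e,x]$ of any subject of class $i$, its $P_i$ has no mass outside $\{x_1,\dots,x_m\}$.*

In particular, without truncation, the estimate of each $S_i$ is unique up to the largest value recorded in class $i$. The link between least elements and complementary slackness that underlies part 1 is familiar in optimization (Tamir 1974).

*Proof* We drop the tildes on $h$ and $\lambda$.

*Step 1: properties of the output.* By (6), $n^\lambda_{0j}=w_j$, $s^\lambda_{0j}=B_j$, $d^\lambda_{0j}=w_jh_{0j}$ and $d^\lambda_{1j}=(N_j-w_j)h_{1j}$. Thus $\lambda$ is a majorant with product-limit pair $\tilde P$.

Inside a block, (3) holds with equality. At the end $b<m$ of a block we have $\lambda_b=0$, so the trial from $b+1$ with value $\omega_b$ is the continuation of the accepted trial. It does not cut, and hence $\omega_b\le\gamma^{(b+1)}$. For $j=m$, (3) follows from $\gamma_m\le1$. So $\tilde P$ satisfies (1).

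We next show that

$$
\begin{aligned}
\lambda_j>0&\ \Longrightarrow\ 0<h_{1j}\le h_{0j}<1\ \text{ and }\ \gamma_{j+1}=\omega_j,\\
\lambda_j>\nu_j&\ \Longrightarrow\ \omega_j=1 .
\end{aligned} \tag{7}
$$

In a block with $\gamma^{(a)}=1$ this is clear, because $\lambda_j>0$ forces $s_{0j}>0$ and hence $T_j<N_j$.

In any other block, $\lambda_j>0$ implies $j<b$, so $\gamma_{j+1}=\omega_j$. Lemma 1 gives $B_j\ge c_{0j}$, that is, $\lambda_j=\nu_j$. If $h_{0j}=1$, then $w_{j+1}=\gamma_{j+1}=0$ and the trial would have been abandoned before step $j+1$. Hence $h_{0k}<1$ for $a\le k<b$. If $h_{1j}=0$, it follows that $\gamma_k=0$ on the whole block. Then $\lambda_k=\lambda_{k-1}+d_{1k}$ for $a<k\le b$, which contradicts $\lambda_j>0=\lambda_b$. This proves (7).

By (A), $v_{m-1}>0$ and no denominator in $\mathcal L(\tilde P)$ vanishes. From (5) and (7),

$$
\mathcal L(\tilde P)=L_0(h)=L_\lambda(h)>0. \tag{8}
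$$

*Step 2: minimality.* Let $\lambda'$ be a convex majorant. Mark the quantities of its convex product-limit pair by primes, with $w'_j=n^{\lambda'}_{0j}$ and $B'_j=s^{\lambda'}_{0j}$. While $u'_{j-1}>0$, (1) gives $h'_{1j}\le h'_{0j}$, and $T_j>0$ gives $h'_{0j}>0$. The primed quantities therefore satisfy (3) and (6) in this range. Note that $B'_j>0$ implies $B'_k>0$ for all $k\le j$, and hence $u'_j>0$.

Suppose that $\lambda'_j<\lambda_j$ for some $j$, and take the first such $j$. Then $w'_j\le w_j$ and $B'_j>B_j$, so $h'_{0j}<h_{0j}$. Consequently $\Delta'_j>\Delta_j$, which forces $\gamma'_j>\gamma_j$. We have obtained

$$
B'_j>B_j,\qquad h'_{0j}<h_{0j},\qquad \gamma'_j>\gamma_j. \tag{9}
$$

Whenever (9) holds, $\lambda_j>0$ and $u'_j>0$. Then (2), (3) and (7) give

$$
1\ge\gamma'_{j+1}\ge\omega'_j>\omega_j=\gamma_{j+1}.
$$

Thus $j<m$. Also $\lambda_j=\nu_j$ by (7), so $w_{j+1}=B_j-c_{0j}<w'_{j+1}$. As $\gamma_{j+1}<1$, we get $\Delta'_{j+1}>\Delta_{j+1}$, and (9) holds at $j+1$. This cannot continue indefinitely, so part 1 is proved.

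*Step 3: optimality.* Let $P$ satisfy (1) with $\mathcal L(P)>0$. Define

$$
g_{ij}=\frac{P_i(\{x_j\})}{P_i([x_j,\infty))},\qquad q_{ij}=\frac{P_i([x_{j+1},\infty))}{S_i(x_j)},
$$

with $0/0=0$. Each contribution to $\mathcal L(P)$ factors into conditional probabilities at the points $x_j$ and over the gaps between them. Each of the $n_{0,j+1}\ge\nu_j$ negatives at risk at $x_{j+1}$ contributes the gap factor $q_{0j}$. Therefore

$$
\mathcal L(P)\le L_0(g)\prod_j q_{0j}^{\nu_j}. \tag{10}
$$

We check that (5) applies to $g$. At every $x_k$, $k\le m$, at least one class has an atom. By (1), both do if $P_1$ has an atom at or below $x_k$ and $P_0([x_k,\infty))>0$. Now let $\lambda_j>0$. Since $\lambda_j\le\sum_{k\le j}d_{1k}$, $P_1$ has an atom at or below $x_j$. Since $\lambda_j\le s_{0j}$, we have $S_1(x_j)\ge S_0(x_j)>0$. Hence $0<g_{ij}<1$ in both classes. If also $\nu_j>0$, then $P_0([x_{j+1},\infty))>0$, so both $g_{i,j+1}$ are positive.

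Write $r_j=P_1(\{x_j\})/P_0(\{x_j\})$. By (1), $\omega_j(g)\le1$ when $\lambda_j>0$, and

$$
\frac{\gamma_{j+1}(g)}{\omega_j(g)}=\frac{r_{j+1}}{r_j}\cdot\frac{q_{0j}}{q_{1j}}\ge q_{0j}\quad\text{when }\nu_j>0. \tag{11}
$$

Since $\nu_j\le\lambda_j$, combining (10), (11), (5) and (8) gives

$$
\mathcal L(P)\le L_0(g)\prod_{j:\lambda_j>0}\gamma_{j+1}(g)^{\nu_j}\omega_j(g)^{-\lambda_j}=L_\lambda(g)\le L_\lambda(h)=\mathcal L(\tilde P).
$$

*Step 4: uniqueness.* If $P$ is a maximizer, these inequalities are equalities. Hence $g_{ij}=h_{ij}$ wherever $n^\lambda_{ij}>0$. This covers every $n_{ij}>0$ except for the case $n_{0,j+1}>0=n^\lambda_{0,j+1}$, which we treat by induction on $j$.

In that case $\nu_j>0$, and equality in (11) forces $r_{j+1}=r_j$ and $q_{1j}=1$. Applying (1) to $\{x_j\}$ and $(x_j,x_{j+1})$ gives $q_{0j}=1$. So $\gamma_{j+1}=\omega_j$ holds for $g$, as it does for $h$. The positive hazards of $g$ and $h$ agree at $j$ and $j+1$, because $n^\lambda_{1j}\ge\lambda_j>0$ and $n^\lambda_{1,j+1}\ge\nu_j>0$. The negative hazards agree at $j$ by induction. Hence they agree at $j+1$.

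It follows that $\mathcal L(P)=L_0(g)$. Every gap factor in every contribution then equals one, which is the last assertion. □

## 3 Conditional NPMLE that yields the least convex majorant

We now fix the FPRs at $l$ thresholds to be any numbers $1=u_0>u_1>\dots>u_l\ge0$. The positive scores are grouped by these thresholds, and censoring and entry occur at thresholds. We drop the class index, so that $n_j$ positives are at risk in the $j$th interval, $d_j$ of them fall in it, and $s_j=n_j-d_j$ pass it. No relation between $s_j$ and $n_{j+1}$ is assumed. With TPRs $1=v_0\ge\dots\ge v_l\ge0$ and $p_j=v_j/v_{j-1}$, the problem is

$$
\begin{aligned}
&\text{maximize}&&L=\prod_{j=1}^l(1-p_j)^{d_j}p_j^{s_j}\\
&\text{subject to}&&\text{the polygon }(u_0,v_0),\dots,(u_l,v_l),(0,0)\text{ is a convex ROC curve.}
\end{aligned} \tag{12}
$$

Problem (14) of Lim and Won (2012) is the case of empirical FPRs with $n_{j+1}=s_j$.

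Let the line through the $j$th segment meet the FPR axis at $-z_j$, with $z_j=\infty$ for a horizontal segment. Then

$$
p_j=p_j(z_j),\qquad\text{where}\quad p_j(t)=\frac{u_j+t}{u_{j-1}+t},\quad p_j(\infty)=1.
$$

A feasible polygon has $v_j\ge u_j>0$ for $j<l$, and the two slopes at $(u_j,v_j)$ are $v_j/(u_j+z_j)$ and $v_j/(u_j+z_{j+1})$. The constraint at the origin is $z_l\ge0$. The feasible set is therefore exactly

$$
\infty\ge z_1\ge\dots\ge z_l\ge z_{l+1}:=0 .
$$

As the negative class is fixed, a majorant now moves positive scores upwards without exchanging labels. For feasible $z$, define $\lambda(z)$ by

$$
\lambda_0=0,\qquad s_j+\lambda_j=p_j(z_j)\,(n_j+\lambda_{j-1}). \tag{13}
$$

If $\lambda(z)\ge0$, we say that $z$ *majorizes* the life table. Its curve is then the product-limit curve of the table in which $\lambda_j$ scores have been moved upwards across the $j$th threshold.

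For $1\le a\le b\le l$ and $t>0$, put

$$
\Psi_{ab}(t)=\sum_{j=a}^b\Bigl(\frac{s_j}{u_j+t}-\frac{n_j}{u_{j-1}+t}\Bigr),\qquad \zeta_{ab}=\sup\{t>0:\Psi_{ab}(t)>0\},
$$

with $\sup\emptyset=0$. The function $\Psi_{ab}$ is the derivative of the log likelihood of intervals $a,\dots,b$ when they share the value $z_j=t$.

**Theorem 2** *For any counts $n_j\ge d_j\ge0$, problem (12) is solved by*

$$
\tilde z_j=\min_{a\le j}\ \max_{b\ge j}\ \zeta_{ab}. \tag{14}
$$

*Every solution has $z_j=\tilde z_j$ wherever $n_j>0$. Moreover, $\tilde z$ majorizes the life table, and $\lambda(\tilde z)\le\lambda(z)$ for every feasible $z$ that does so.*

Problem (12) estimates an increasing density with respect to the fixed negative distribution. Under censoring alone, (14) should thus be seen as a counterpart of the solution of Huang and Zhang (1994) for decreasing densities. Under truncation, the likelihood of a block need not be unimodal, and property (15) below replaces unimodality. The rest of the argument uses the level set technique of isotonic estimation (Groeneboom 1985; Robertson et al. 1988).

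*Proof* *Step 1: level sets.* Fix $a$ and let $\mu_b(t)=-(u_b+t)\Psi_{ab}(t)$. Then

$$
\mu_{a-1}=0,\qquad \mu_b(t)=p_b(t)\{n_b+\mu_{b-1}(t)\}-s_b .
$$

Since $p_b$ is increasing, induction on $b$ shows that

$$
\Psi_{ab}(t)\le0\ \text{ for all } b\ge a\quad\Longrightarrow\quad\Psi_{ab}(t')\le0\ \text{ for all } b\ge a,\ t'\ge t. \tag{15}
$$

Let $K(t)$ be the smallest maximizer of $k\mapsto\Psi_{1k}(t)$ over $0\le k\le l$, where $\Psi_{10}=0$. If $K(t)\ge j$, then $\Psi_{a,K(t)}(t)>0$ for all $a\le j$, so $\tilde z_j\ge t$. If $K(t)<j$, then (15) with $a=K(t)+1$ gives $\tilde z_j\le t$. Hence $\tilde z$ is feasible, and

$$
K(t)=\#\{j:\tilde z_j>t\}\quad\text{for } t\notin\{\tilde z_1,\dots,\tilde z_l\}. \tag{16}
$$

*Step 2: optimality and uniqueness.* First, $L(\tilde z)>0$. Indeed, if $d_j>0$, then for every $b\ge j$ the function $t\Psi_{jb}(t)$ has a negative limit as $t\to\infty$, so $\tilde z_j<\infty$. If $u_l=0<s_l$, then $\Psi_{al}(t)\to\infty$ as $t\downarrow0$ for every $a$, so $\tilde z_l>0$. No factor of $L$ can vanish in any other way.

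Let $z$ be feasible with $L(z)>0$, and put $k(t)=\#\{j:z_j>t\}$. Each $\Psi_{jj}$ changes sign at most once, so it is integrable between $z_j$ and $\tilde z_j$. Summing these integrals and using (16),

$$
\log L(\tilde z)-\log L(z)=\int_0^\infty\bigl\{\Psi_{1,K(t)}(t)-\Psi_{1,k(t)}(t)\bigr\}\,dt .
$$

The integrand is nonnegative, so $\tilde z$ is optimal.

Suppose that $z_j\ne\tilde z_j$ and $n_j>0$. On some interval, the integrand equals $\pm\Psi_{ab}$ with $a\le j\le b$. This rational function has a pole at $-u_{k-1}$, where $k$ is the first index in $[a,b]$ with $n_k>0$. It thus has finitely many zeros, and the integral is positive.

*Step 3: majorization.* Write $\tilde\lambda=\lambda(\tilde z)$. We claim that

$$
\tilde\lambda_j\ge0,\qquad\text{with equality if }\tilde z_j>\tilde z_{j+1}. \tag{17}
$$

Let $[a,b]\subset[1,l]$ be a maximal run on which $\tilde z_j=\zeta$, and assume inductively that $\tilde\lambda_{a-1}=0$. There are three cases.

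1. $0<\zeta<\infty$. By (16) and continuity, both $a-1$ and $b$ maximize $k\mapsto\Psi_{1k}(\zeta)$. So $\tilde\lambda_j=\mu_j(\zeta)\ge0$ on the run, with equality at $b$.
2. $\zeta=\infty$. Then $d_j=0$ and $p_j=1$ on the run, so $\tilde\lambda_j=0$.
3. $\zeta=0$. Then $b=l$ and $K(t)=a-1$ for small $t$. So $\tilde\lambda_j=\lim_{t\downarrow0}\mu_j(t)\ge0$.

*Step 4: minimality.* Let $\lambda=\lambda(z)\ge0$, and suppose that $j$ is the first index with $\lambda_j<\tilde\lambda_j$. By (13), $z_j<\tilde z_j$. Whenever these two inequalities hold, $\tilde\lambda_j>0$, and (17) gives $\tilde z_{j+1}=\tilde z_j>z_j\ge z_{j+1}$. Hence $j<l$, and (13) gives $\lambda_{j+1}<\tilde\lambda_{j+1}$. Both inequalities thus persist indefinitely, a contradiction. □

## 4 Comparison with the ROCCH

Let $\hat u_k$ and $\hat v_k$ be the ordinary product-limit estimates of the FPR and the TPR. For either class, rearranging the product-limit formula gives

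$$
\prod_{j\le k}\frac{s_j+\delta_j}{n_j+\delta_{j-1}}=\frac{s_k+\delta_k}{n_1}\prod_{j<k}\Bigl(1+\frac{c_j}{n_{j+1}+\delta_j}\Bigr),\qquad c_j=s_j-n_{j+1}, \tag{18}
$$

whenever $\delta_0=0$ and the denominators are positive. Taking $\delta=0$ gives the ordinary estimate. Moving labels past a censored subject thus changes the estimate at later thresholds, even after $\delta$ has returned to zero. This is why the ordinary hull can fail to maximize the likelihood.

**Corollary 1** *In the setting of Theorem 1, suppose that there is no truncation. Let $H$ be the ROCCH of $(0,0)$, $(1,1)$ and the Kaplan–Meier points $(\hat u_j,\hat v_j)$ at which both classes are at risk. Then the ROC curve of $\tilde P$ lies on or below $H$. If there is also no censoring, it equals $H$.*

*Proof* Every vertex of the curve other than its endpoints is the end $b$ of a block with $\gamma^{(a)}<1$. By Lemma 1, both classes are at risk up to $b$, and $\nu_j=\tilde\lambda_j$ for $j\le b$.

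As $\tilde\lambda_b=0$ and $c_{1j}\ge0$, (18) with $\delta=\tilde\lambda$ gives $\tilde v_b\le\hat v_b$. If $s_{0b}=0$, then $\hat u_b=0\le\tilde u_b$. Otherwise $w_j>0$ for all $j\le b$, and (18) with $\delta=-\tilde\lambda$ gives $\tilde u_b\ge\hat u_b$. All vertices therefore lie on or below $H$, and so does the curve.

Without censoring, $(\tilde u_j,\tilde v_j)=(\hat u_j-\tilde\lambda_j/n_{01},\ \hat v_j+\tilde\lambda_j/n_{11})$. The curve then also lies on or above every empirical point. □

For the conditional NPMLE, censoring and truncation act in opposite directions, and the case of equality under censoring can be read from the data.

**Corollary 2** *In the setting of Theorem 2, suppose that all $n_j>0$. Let $\tilde R$ be the conditional NPMLE, and let $H$ be the ROCCH of $(0,0)$, $(1,1)$ and the points $(u_j,\hat v_j)$.*

1. *If $c_j\le0$ for all $j<l$, as under truncation alone, then $\tilde R\ge H$.*
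2. *If $c_j\ge0$ for all $j<l$, as under censoring alone, then $\tilde R\le H$. Let $b\ge0$ index the last vertex of $H$ before the origin. Then $\tilde R=H$ if and only if $c_j=0$ for every $1\le j<b$ with $\hat v_j<H(u_j)$.*

*Proof* Apply (18) with $\delta=\tilde\lambda\ge0$. If all $c_j\le0$, then $\tilde v_k\ge\hat v_k$ for every $k$, which proves part 1. If all $c_j\ge0$, then $\tilde v_k\le\hat v_k$ whenever $\tilde\lambda_k=0$. By (17) this includes every vertex of $\tilde R$ other than the origin, so $\tilde R\le H$.

Suppose that $\tilde R=H$. Then $\tilde\lambda_b=0$ and $\tilde v_b=\hat v_b>0$, so (18) forces $c_j\tilde\lambda_j=0$ for $j<b$. If $\hat v_j<H(u_j)=\tilde v_j$, then $\tilde\lambda_j>0$, and hence $c_j=0$.

Conversely, assume the stated condition. Let $z$ represent $H$, and put $\lambda=\lambda(z)$. Since $H(u_k)\ge\hat v_k$, induction in (18) gives $\lambda\ge0$. If $k\le b$ and $c_j\lambda_j=0$ for all $j<k$, then (18) shows that $\lambda_k>0$ exactly when $H(u_k)>\hat v_k$. By the assumed condition and induction, this applies to every $k\le b$. Thus $\lambda$ vanishes at the vertices of $H$ other than the origin, and $z$ satisfies (17).

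Step 4 in the proof of Theorem 2 used only feasibility and (17), so it gives both $\lambda\le\tilde\lambda$ and $\tilde\lambda\le\lambda$. By (13), $z=\tilde z$. □

For complete data all $c_j$ vanish, and Corollary 2 gives $\tilde R=H$. This is Theorem 1 of Lim and Won (2012). Any final intervals with $n_j=0$ can be omitted, since they affect neither the likelihood nor the hull.

A small example shows that the three curves, which coincide for complete data, can all differ under censoring. Take two negatives, with scores 1 and 2. Take six positives, of which two have score 1, three are known only to exceed 1, and one is known only to exceed 2. Algorithm 1 produces a single block, with $\gamma^{(1)}=4/9$. Formula (14) gives $\tilde z_1=\tilde z_2=1$. Table 1 lists the results.

**Table 1** The Kaplan–Meier hull and the two NPMLEs in a censored sample

| Estimator | $\tilde\lambda_1$ | Point at threshold 1 | Point at threshold 2 | Area under the curve |
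|---|---|---|---|---|
| Kaplan–Meier hull | – | $(1/2,\ 5/6)$ | $(0,\ 2/3)$ | $5/6$ |
| Unconditional NPMLE | $2/7$ | $(5/14,\ 5/7)$ | $(0,\ 5/9)$ | $7/9$ |
| Conditional NPMLE | $1/2$ | $(1/2,\ 3/4)$ | $(0,\ 1/2)$ | $3/4$ |

Finally, the two classes cannot be interchanged under truncation, as they can for complete data (Lim and Won 2012, Corollary 1). Fix the TPRs at $v=(1,\,3/5,\,5/9,\,1/2)$. Let two negatives be censored at the first threshold, and let one enter at the second threshold and fall in the third interval. The likelihood of the FPRs is $L=u_1^2(u_2-u_3)/u_2$.

Write $u_1=1-36/\theta$. Convexity gives $u_1-u_2\le4/\theta$ and $u_2-u_3\le5/\theta$, so $L=0$ if $\theta=\infty$. For $\theta<45$ we have $L\le u_1^2<1/25$. For $45\le\theta<\infty$,

$$
L\le\frac{5(\theta-36)^2}{\theta^2(\theta-40)}=\frac1{25}\left\{1-\frac{(\theta-45)(\theta-60)^2}{\theta^2(\theta-40)}\right\}\le\frac1{25}.
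$$

The bound is attained by both $u=(1,\,1/5,\,1/9,\,0)$ and $u=(1,\,2/5,\,1/3,\,1/4)$. These solutions differ in an interval where subjects are at risk, so the uniqueness in Theorem 2 fails when the roles are switched.

## 5 Conclusion

The identity between the ROCCH and the NPMLE extends to censored scores once majorization is applied to the life table. The unconditional result covers right censoring in both classes and, under (A), left truncation of the positive class. The conditional result covers every life table of grouped positive scores. Both estimators reduce to the ROCCH for complete data, and under right censoring alone the Kaplan–Meier hull is an upper bound for them. We have not treated truncation of the negative class in the unconditional problem, interval censoring, or the large-sample distribution of the estimators.
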